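# The Optimal Gradient Complexity of $(\varepsilon,\delta)$-Unlearning with Forget Set Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to turn the minimizer of a smooth, strongly convex training loss into a certified unlearned model with excess risk $e$. Let $d$ be the dimension, $\kappa$ the condition number, $\rho$ the ratio of forget mass to retain mass, and $e_0$ the scale of the initial risk. Van Waerebeke et al. (2026) proved that their algorithm VRU needs $\tilde O(\kappa^3 d\,\varepsilon^{-2}\log^2(1/\delta)\,\rho^2e_0/e)$ gradients. We give an algorithm that needs $O(\kappa d\rho^2e_0/e)$ gradients, plus an additive term that does not depend on $e$, $d$ or $\rho$. The leading term contains no privacy parameter and no logarithm, and the total never exceeds a constant times the VRU bound. We also prove a matching lower bound, which holds even for algorithms that know the forget distribution exactly. For $d,\kappa\ge2$ and $e$ below an explicit threshold, the minimax complexity is therefore $\Theta(\min\{1,\kappa d\rho^2\}\,e_0/e)$.

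## 1. Introduction

An unlearning algorithm receives a trained model and a request to delete part of its training data, the *forget set*. It should return a model that fits the remaining data, the *retain set*, and that is hard to distinguish from a model trained on the retain set alone. The second requirement is formalized by $(\varepsilon,\delta)$-unlearning (Ginart et al., 2019). Retraining meets both requirements, so the question is how much computation can be saved.

For smooth, strongly convex losses and stochastic gradients, the best answer we know of is Theorem 4.1 of Van Waerebeke et al. (2026). Their Variance-Reduced Unlearning algorithm (VRU) builds a low-variance gradient estimator from forget samples, runs stochastic gradient descent (SGD) with it, and adds Gaussian noise to the result. With $\kappa_{\varepsilon,\delta}=\varepsilon^{-1}\sqrt{2\log(2.5/\delta)}$, it reaches excess risk $e$ in $\tilde O(B_{\rm VRU})$ steps, where

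$$B_{\rm VRU}=\kappa^3\left(1+d\,\kappa_{\varepsilon,\delta}^2\log\tfrac1\delta\right)\rho^2\,\frac{e_0}{e}.\tag{1}$$

Retraining takes $O(e_0/e)$ steps. The gain $\rho^2$ in (1) is thus offset by a cubic factor in the condition number, by the dimension, and by the privacy parameters. Their work leaves open which of these factors are necessary.

**Contributions.** We settle this question for small $e$. Specifically, we:

- Introduce Gaussian Tilt Unlearning (GTU), a first-order $(\varepsilon,\delta)$-unlearning algorithm that uses $O(\kappa d\rho^2e_0/e)+\tilde O(\kappa\,\varepsilon^{-2}\log^3(1/\delta))$ gradients (Theorem 4.1).
- Show that its cost is always $O(B_{\rm VRU})$, and that for small $e$ it is lower by a factor of order $\kappa^2\varepsilon^{-2}\log^2(1/\delta)$ (Corollary 4.2).
- Prove that every $(\varepsilon,\delta)$-unlearning algorithm needs $\Omega(\min\{1,\kappa d\rho^2\}e_0/e)$ samples for small $e$ (Theorem 4.3). This determines the minimax complexity up to a universal constant (Corollary 4.4).

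## 2. Related Works

*The closest results share our computational model.* Gradient methods for certified unlearning go back to Neel et al. (2021). Van Waerebeke et al. (2025) introduced the minimax time of unlearning from the exact pretrained minimizer, and proved upper and lower bounds for algorithms that do not access the forget set. Van Waerebeke et al. (2026) allowed such access and obtained (1). We use their gradient estimator unchanged.

*Other recent bounds concern different resources.* Regehr et al. (2026) nearly determine the statistical cost of unlearning when the whole dataset may be reprocessed. Doikov and Koloskova (2026) count full passes over the retain set. Xie et al. (2026) prove minimax estimation rates for least squares given the pretrained model, the forget set and a retain subsample, with no indistinguishability requirement. Exact methods such as that of Ullah et al. (2021) change the training procedure and store more than its minimizer.

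*Our algorithm draws on several existing ideas.* Adding a random linear term to the loss is objective perturbation (Chaudhuri et al., 2011), which Guo et al. (2020) used for unlearning. Correcting a subsampled objective by a global gradient appears in Shamir et al. (2014), and for unlearning in Xie et al. (2026). Our sampling subroutine combines two known devices. One is the simulation of a signed kernel by rejection (Lou et al., 2024). The other is the Poisson product estimator of exact and high-accuracy sampling (Beskos et al., 2006; Chen et al., 2026).

*Our lower bound has analogues in algorithmic stability.* Replicable and perfectly generalizing mean estimation also pay an extra factor of the dimension (Bun et al., 2023; Hopkins et al., 2024). Comparing many deletion requests that leave the same retain set is also the basis of the lower bound of Regehr et al. (2026).

## 3. Problem Statement

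We work in the model of Van Waerebeke et al. (2026). The training distribution is $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$, with forget distribution $\mathcal D_f$, retain distribution $\mathcal D_r$ and $r_f\in(0,1)$. For a loss $\ell(\theta,\xi)$ with $\theta\in\mathbb R^d$, let $\mathcal L_r(\theta)=\mathbb E_{\xi\sim\mathcal D_r}\ell(\theta,\xi)$. Let $\theta^*$ and $\theta_r^*$ minimize the risks under $\mathcal D$ and $\mathcal D_r$ over $\mathbb R^d$. The excess risk is $\mathcal E(\theta)=\mathcal L_r(\theta)-\mathcal L_r(\theta_r^*)$.

**Assumption 3.1 (Loss regularity).** Each $\ell(\cdot,\xi)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$. Its gradient has norm at most $L$ on a given closed convex set $\mathcal K$ that contains $\theta^*$ and $\theta_r^*$.

A strongly convex function cannot be Lipschitz on all of $\mathbb R^d$, so the domains have to be specified. The form above is what the proof of (1) uses, since that proof needs a vanishing gradient at $\theta^*$ and applies smoothness at a Gaussian point. An *instance* is a triple $(\ell,\mathcal D_r,\mathcal D_f)$ satisfying Assumption 3.1. The quantities $d,\mu,\beta,L,r_f,\mathcal K$ are fixed and known.

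**Class of unlearning algorithms.** An unlearning algorithm $\mathcal U$ receives $\ell$, $\theta^*$ and independent samples from $\mathcal D_r$ and $\mathcal D_f$. It has *budget* $T$ if every run draws at most $T$ samples and evaluates at most $T$ sample gradients. A retraining algorithm receives only $\ell$ and samples from $\mathcal D_r$.

Two random variables $U,V$ are *$(\varepsilon,\delta)$-close* if $\mathbb P[U\in E]\le\exp(\varepsilon)\,\mathbb P[V\in E]+\delta$ for every measurable $E$, and likewise with $U$ and $V$ exchanged.

**Definition 3.2 ($(\varepsilon,\delta)$-unlearning).** $\mathcal U$ is an $(\varepsilon,\delta)$-unlearning algorithm if there is one retraining algorithm $\mathcal A$ whose output is $(\varepsilon,\delta)$-close to that of $\mathcal U$ on every instance.

**Convergence times.** We write $T_e(\mathcal U)$ for the smallest budget with which $\mathcal U$ has expected excess risk at most $e$ on all instances. This is an upper bound on the per-loss time that (1) controls. We write $T_e^\star$ for the infimum of $T_e(\mathcal U)$ over all $(\varepsilon,\delta)$-unlearning algorithms.

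Projected SGD on $\mathcal K$ with weighted averaging has expected excess risk at most $2L^2/(\mu(T+1))$ after $T$ steps (Lacoste-Julien et al., 2012). Retraining therefore gives $T_e^\star\le 2L^2/(\mu e)$.

**Notation.** Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, so $\kappa_{\varepsilon,\delta}\ge1$. We set

$$\kappa=\frac\beta\mu,\qquad \rho=\frac{r_f}{1-r_f},\qquad e_0=\frac{L^2}{\mu},\qquad R=\frac{\rho L}{\mu},\qquad \Delta=\mu R^2=\rho^2e_0,$$

$$\lambda=\log\frac{24}\delta,\qquad N=\kappa d\rho^2\,\frac{e_0}{e},\qquad Q=\kappa\,\kappa_{\varepsilon,\delta}^2\,\lambda^2 .$$

The letter $e$ always denotes the target risk. The symbols $O,\Omega,\Theta,\lesssim$ hide universal constants only. For a sample $S$, $\mathcal L_S$ is the average loss over $S$.

## 4. Main Results

Section 4.1 describes the algorithm, and Section 4.2 gives its convergence time. Section 4.3 compares it with VRU, and Section 4.4 shows that it is optimal. Full proofs are in Appendix A.

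### 4.1 Introducing the GTU Algorithm

We start from the VRU estimator. For independent $\xi^r\sim\mathcal D_r$ and $\xi^f\sim\mathcal D_f$, let

$$G(\theta)=\nabla\ell(\theta,\xi^r)-\nabla\ell(\theta^*,\xi^r)-\rho\,\nabla\ell(\theta^*,\xi^f).\tag{2}$$

Its mean is $\nabla\mathcal L_r(\theta)$, because the training risk is stationary at $\theta^*$. GTU differs from VRU in three ways, each of which removes one factor from (1).

**Using the variance of $G$.** The analysis of VRU uses the worst-case bound $\|G\|^2\lesssim\kappa^2\rho^2L^2$. At points of excess risk at most $\Delta$, the second moment of $G$ is only $O(\kappa\rho^2L^2)$. This saves one factor $\kappa$.

**Adding noise to a gradient.** Isotropic noise on the parameters must cover the estimation error in the flattest direction, and it is then charged at the largest curvature. GTU instead adds noise to the linear term, or *tilt*, of a small retain objective, and minimizes that objective. This saves a second factor $\kappa$.

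**Making the estimation error Gaussian.** The Gaussian mechanism hides an error by adding noise $\kappa_{\varepsilon,\delta}$ times larger than a high-probability bound on it. Our dominant error is the sampling error of a mean. Algorithm 1 turns it into noise of comparable size per coordinate whose law is, up to a negligible distance, a fixed Gaussian. Only lower-order errors remain to be hidden, so $\varepsilon$ and $\delta$ leave the leading term.

---

**Algorithm 1: GaussMean.** *Input:* a sampler for a random vector $X\in\mathbb R^d$, and $\sigma,M,s>0$.

1. Set $n=\lceil 64\sigma^2/s^2+4096\lambda^{3/2}M/s+12\lambda\rceil$ and draw $K\sim\mathrm{Poisson}(n)$. If $K\le2n$, draw copies $X_1,\dots,X_K$ of $X$ and set $a_j=X_j/(ns)$.
2. If $K>2n$, or some $\|X_j\|>M$, or $\sum_j\|a_j\|^2>1/16$, then *abort*: return the average of $n$ fresh copies of $X$.
3. Set $A=I-\sum_ja_ja_j^\top$. For $z\in\mathbb C^d$, let $w_j=a_j^\top A^{-1/2}z$ and
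$$h(z)=\prod_j(1+w_j)\exp(-w_j+w_j^2/2).$$
4. Draw independent $y,g\sim\mathcal N(0,I)$. Accept with probability $\frac12\operatorname{Re}h(y+\mathrm ig)$, clipped to $[0,1]$. Repeat until acceptance.
5. Return $s\big(\sum_ja_j+A^{1/2}y\big)$.

---

GTU uses the following parameters, where $C$ is a sufficiently large universal constant:

$$s^2=\frac{\mu e}{900\,d},\qquad \tau=2R\kappa_{\varepsilon,\delta},$$

$$m=\big\lceil C\lambda\big(\kappa+\kappa_{\varepsilon,\delta}\sqrt{\kappa N}\big)\big\rceil,\qquad J=\big\lceil\log_2\big(2\kappa(\kappa+6N\kappa_{\varepsilon,\delta}^2)\big)\big\rceil .$$

---

**Algorithm 2: GTU.** *Input:* $\theta^*$, samplers for $\mathcal D_r$ and $\mathcal D_f$, and $e,\varepsilon,\delta$.

1. Draw $\theta_0\sim\mathcal N(\theta^*,\tau^2I)$. If $N\kappa_{\varepsilon,\delta}^2\le1/4$, return $\theta_0$.
2. From $x_1=\theta^*$, with independent copies $G_t$ of (2), iterate
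$$x_{t+1}=\operatorname{proj}_{B(\theta^*,R)}\Big(x_t-\frac{4\,G_t(x_t)}{\mu(t+8\kappa)}\Big),\qquad t=1,\dots,m .$$
Let the *pilot* $\hat\theta$ be the average of $x_1,\dots,x_m$ with weights proportional to $t+8\kappa-1$.
3. Let $Y$ be the output of GaussMean for $X=G(\hat\theta)$, with $\sigma^2=12\beta\Delta$, $M=\sqrt\kappa\,\sigma$ and noise level $s$.
4. Draw a fresh sample $S\sim\mathcal D_r^m$ and set $v=\nabla\mathcal L_S(\hat\theta)-Y$.
5. Starting from $\theta_0$, run $J$ epochs of SVRG (Johnson and Zhang, 2013) on $\theta\mapsto\mathcal L_S(\theta)-\langle v,\theta\rangle$. Return the result.

---

### 4.2 Convergence Speed of the GTU Algorithm

**Theorem 4.1.** *Under Assumption 3.1, for every $e>0$, GTU is an $(\varepsilon,\delta)$-unlearning algorithm with expected excess risk at most $e$. Its budget is $0$ if $N\kappa_{\varepsilon,\delta}^2\le1/4$, and $O(N+mJ)$ otherwise. In particular,*

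$$T_e(\mathrm{GTU})=O\left(\kappa\,d\left(\frac{r_f}{1-r_f}\right)^2\frac{e_0}{e}\;+\;Q\log^2Q\right).\tag{3}$$

**Proof sketch.** The tilt can be written as $v=\nabla\mathcal L_S(\theta_r^*)+\bar\zeta-b$. The first term involves only retain data. The term $b=Y-\nabla\mathcal L_r(\hat\theta)$ is almost exactly $\mathcal N(0,s^2I)$, and producing it costs about $\sigma^2/s^2=\Theta(N)$ gradients. The remainder $\bar\zeta$ is the product of two errors, one from the pilot and one from subsampling. It therefore decays like $1/m$, and $m$ of order $\sqrt N$ suffices to hide it under $b$. Finally, a stability argument shows that the tilted minimizer has excess risk $O(ds^2/\mu)$.

### 4.3 Improvement Over Existing Methods

**Corollary 4.2.** *For every $e>0$, $T_e(\mathrm{GTU})=O(B_{\rm VRU})$. If $e\le d\rho^2e_0/(\kappa_{\varepsilon,\delta}\lambda\log Q)^2$, then $T_e(\mathrm{GTU})=O(N)$ and*

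$$\frac{T_e(\mathrm{GTU})}{B_{\rm VRU}}=O\left(\frac{\varepsilon^2}{\kappa^2\log^2(1/\delta)}\right).$$

The improvement needs no extra regularity, such as a Lipschitz Hessian, and no change to training.

### 4.4 Optimality Among All Unlearning Methods

**Theorem 4.3.** *There is a universal constant $c>0$ with the following property. Let $d\ge2$, $\kappa\ge2$, $\varepsilon\le1$, $\delta\le1/32$ and $\mathcal K=B(0,L/(2\mu))$. If $e\le c\,e_0\min\{dr_f^2,\kappa^{-2}\}$, then*

$$T_e^\star\ \ge\ c\,\min\{1,\kappa d\rho^2\}\,\frac{e_0}{e}.$$

*This holds even if only retain samples count towards the budget and $\mathcal D_f$ is a point mass known to the algorithm.*

The ball $\mathcal K$ here is the domain used by Van Waerebeke et al. (2025).

**Proof sketch.** The retain distribution encodes $\lfloor d/2\rfloor$ signs. For each sign there is a forget point that pushes $\theta^*$ into a region where it does not depend on that sign. Under this request, an algorithm with few samples often gets that sign wrong. All requests are compared with the same retraining distribution, so under any single request the algorithm often gets *each* sign wrong. This gives the factor $d$. Curvature $\beta$ allows a forget gradient of size $r_fL$ to switch off a retain gradient of size $\sqrt\kappa\,r_fL$, which gives the factor $\kappa$.

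**Corollary 4.4 (Minimax complexity).** *Let $d,\kappa,\varepsilon,\delta,\mathcal K$ be as in Theorem 4.3. If $e\le c\,e_0\min\{dr_f^2/(\kappa_{\varepsilon,\delta}\lambda\log Q)^2,\ \kappa^{-2}\}$, then*

$$T_e^\star=\Theta\left(\min\left\{1,\ \kappa d\Big(\frac{r_f}{1-r_f}\Big)^2\right\}\frac{e_0}{e}\right).$$

*The better of GTU and retraining attains this rate.*

### 4.5 Discussion

In the range of Corollary 4.4, unlearning saves more than a constant factor over retraining exactly when $r_f\ll1/\sqrt{\kappa d}$. The privacy parameters affect where this range begins, but they do not affect the rate. Certification still has a price: the uncertified pilot reaches risk $e$ with $O(\kappa\rho^2e_0/e)$ gradients (Lemma A.2). When $\kappa d\rho^2\le1$, any certificate in this range thus costs a factor of order $d$ over that bound.

The results have three limitations. We do not claim that the additive term in (3) is optimal. The lower bound assumes that $\theta^*$ is all that is kept from training and that retain data are accessed by independent sampling, so it does not cover stored training statistics or full passes over a small dataset. Finally, the budget counts samples and gradients. GaussMean also performs $O(nd^2+d^3)$ arithmetic operations in expectation, its constants are not optimized, and we report no experiments.

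## 5. Conclusion

For smooth, strongly convex losses and small target risk, certified unlearning from the pretrained minimizer takes $\Theta(\min\{1,\kappa d\rho^2\}e_0/e)$ stochastic gradients. Of the factors that offset the gain $\rho^2$ in the VRU bound, the dimension and one power of the condition number are necessary. The other two powers and the privacy factor are not. The exact complexity at larger $e$, and the case $\delta=0$, are not resolved here.

## Appendix A. Proofs of the Main Results

Write $\delta'=\exp(-\lambda)=\delta/24$, and note that $\lambda>3$. Besides textbook inequalities and the SGD bound of Section 3, we use three published results.

- **Gaussian mechanism** (Dwork and Roth, 2014, Theorem A.1). If $\varepsilon\le1$ and $\|x-x'\|<1/\kappa_{\varepsilon,\delta}$, then $\mathcal N(x,I)$ and $\mathcal N(x',I)$ are $(\varepsilon,\delta/2)$-close.
- **Vector Bernstein inequality** (Pinelis, 1994). Independent centered vectors with $\|\zeta_i\|\le M$ and $\sum_i\mathbb E\|\zeta_i\|^2\le V$ satisfy $\mathbb P[\|\sum_i\zeta_i\|\ge t]\le2\exp\big(-t^2/(2V+2Mt/3)\big)$.
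- **SVRG** (Johnson and Zhang, 2013, Theorem 1). Consider a $\mu$-strongly convex average of $m$ convex $\beta$-smooth functions. One epoch with step $1/(10\beta)$ and $\lceil50\kappa\rceil$ inner steps, returning a random inner iterate, at least halves the expected suboptimality. It uses $O(m+\kappa)$ gradients.

### A.1 The gradient estimator and the pilot

Define

$$D_\xi(\theta)=\ell(\theta,\xi)-\ell(\theta_r^*,\xi)-\langle\nabla\ell(\theta_r^*,\xi),\theta-\theta_r^*\rangle,\qquad u_\xi=\nabla D_\xi .$$

For $\xi\sim\mathcal D_r$ we have $\mathbb ED_\xi=\mathcal E$ and $\mathbb Eu_\xi=\nabla\mathcal L_r$.

**Lemma A.1.**

1. *$\|\theta^*-\theta_r^*\|\le R$ and $\mathcal E(\theta^*)\le\Delta/2$.*
2. *$\|u_\xi\|^2\le2\beta D_\xi\le2\beta\kappa\,\mathcal E$. The functions $\sqrt{D_\xi}$ and $\sqrt{\mathcal E}$ are $\sqrt{\beta/2}$-Lipschitz.*
3. *$G(\theta)=u_{\xi^r}(\theta)+G(\theta_r^*)$, where $G(\theta_r^*)$ is centered, has norm at most $2\beta R$, and has second moment at most $4\beta\Delta$. Hence*
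$$\mathbb E\|G(\theta)\|^2\le4\beta\mathcal E(\theta)+8\beta\Delta,\qquad \|G(\theta)\|^2\le\kappa\big(4\beta\mathcal E(\theta)+8\beta\Delta\big).\tag{4}$$

*Proof.* Stationarity at $\theta^*$ gives $\nabla\mathcal L_r(\theta^*)=-\rho\,\mathbb E\nabla\ell(\theta^*,\xi^f)$. This vector has norm at most $\rho L$, so part 1 follows from strong convexity.

A nonnegative $\beta$-smooth function $f$ on $\mathbb R^d$ satisfies $\|\nabla f\|^2\le2\beta f$, so $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz. Also $D_\xi(\theta)\le\frac\beta2\|\theta-\theta_r^*\|^2\le\kappa\mathcal E(\theta)$. This proves part 2.

Finally, $G(\theta_r^*)=-u_{\xi^r}(\theta^*)-\rho\nabla\ell(\theta^*,\xi^f)$ is centered by stationarity. Its norm is at most $\beta R+\mu R$, and its root mean square is at most $\sqrt{\beta\Delta}+\sqrt{\mu\Delta}$. Then (4) follows from part 2 and $\beta R^2=\kappa\Delta$. ∎

**Lemma A.2.** *For every $m\ge1$ and $x\ge0$, the pilot satisfies $\mathcal E(\hat\theta)\le2000(1+x)\kappa\Delta/m$ with probability at least $1-\exp(-x)$. Consequently $\mathbb E\,\mathcal E(\hat\theta)\le4000\kappa\Delta/m$.*

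*Proof.* Put $\omega_t=t+8\kappa$, $\eta_t=4/(\mu\omega_t)\le1/(2\beta)$ and $z_t=x_t-\theta_r^*$. Then $\|z_1\|\le R$ and $\|z_t\|\le2R$. Write $G_t(x_t)=u_t+g_t$ with $g_t=G_t(\theta_r^*)$, and let $q_t=\langle u_t,z_t\rangle$.

Strong convexity, smoothness and co-coercivity give $\mu\|z_t\|^2\le q_t\le4\kappa\Delta$ and $\|u_t\|^2\le\beta q_t$. Let $\mathbb E_t$ denote expectation given the past. The mean $\bar q_t=\mathbb E_tq_t=\langle\nabla\mathcal L_r(x_t),z_t\rangle$ is at least $\mathcal E(x_t)$ and at least $\mu\|z_t\|^2$.

The ball $B(\theta^*,R)$ contains $\theta_r^*$, and $2\eta_t^2\|u_t\|^2\le\eta_tq_t$. Therefore

$$\|z_{t+1}\|^2\le\|z_t\|^2-\eta_tq_t-2\eta_t\langle g_t,z_t\rangle+2\eta_t^2\|g_t\|^2 .$$

Dividing by $\eta_t$ and using $q_t\ge\mu\|z_t\|^2$,

$$\tfrac12q_t\le\tfrac\mu4(\omega_t-2)\|z_t\|^2-\tfrac\mu4\omega_t\|z_{t+1}\|^2-2\langle g_t,z_t\rangle+2\eta_t\|g_t\|^2 .$$

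Multiply by $p_t=(\omega_t-1)/(\omega_m-1)\in[t/m,1]$ and sum over $t\le m$. The distance terms telescope to at most $\frac\mu4\cdot8\kappa R^2=2\kappa\Delta$. Thus $\sum_tW_t\ge-2\kappa\Delta$, where

$$W_t=-\tfrac12p_tq_t-2p_t\langle g_t,z_t\rangle+\frac{8\|g_t\|^2}{\mu(\omega_m-1)} .$$

By Lemma A.1, the three terms of $W_t$ are at most $2\kappa\Delta$, $8\kappa\Delta$ and $4\kappa\Delta$ in absolute value. Moreover,

$$\mathbb E_tW_t\le-\tfrac12p_t\bar q_t+\frac{32\kappa\Delta}m,\qquad \mathbb E_tW_t^2\le3\kappa\Delta\Big(p_t\bar q_t+16p_t\bar q_t+\frac{128\kappa\Delta}m\Big).$$

Take $\vartheta=1/(204\kappa\Delta)$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_t\exp(\vartheta W_t)\le\exp\Big(\vartheta\big(-\tfrac14p_t\bar q_t+34\kappa\Delta/m\big)\Big).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\exp(-x)$, we get $\sum_t(W_t+\frac14p_t\bar q_t)\le(34+204x)\kappa\Delta$, and hence $\sum_tp_t\mathcal E(x_t)\le4(36+204x)\kappa\Delta$. Convexity and $\sum_tp_t\ge m/2$ give the tail bound. Integrating it gives the bound in expectation. ∎

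### A.2 Analysis of GaussMean

**Lemma A.3.** *GaussMean uses at most $3n$ copies of $X$. For any square-integrable $X$, its output satisfies*

$$\mathbb E\|Y-\mathbb EX\|^2\le8ds^2+3\,\mathbb E\|X\|^2/n .$$

*If also $\|X\|\le M$ almost surely and $\mathbb E\|X\|^2\le\sigma^2$, then the law of $Y$ is within total variation distance $\delta'$ of $\mathcal N(\mathbb EX,s^2I)$.*

*Proof.* Let $\alpha=M/(ns)$, so that $\alpha^{2/3}\le1/(256\lambda)$. We write $\|\nu\|_1$ for the total mass of $|\nu|$.

*Step 1: a signed measure.* Fix a finite list $a=(a_j)$ with $\sum_j\|a_j\|^2\le1/8$, and define $A$, $w_j$ and $h$ as in Algorithm 1. The vectors $c_j=A^{-1/2}a_j$ satisfy $\sum_j\|c_j\|^2\le1/7$. For complex $w$ we have $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$, and so

$$|h(z)|\le\exp\Big(\sum_j|w_j|^2\Big)\le\exp(\|z\|^2/7).\tag{5}$$

For $z=y+\mathrm ig$ with independent standard Gaussians $y,g$, it follows that

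$$\mathbb E|h(z)|^2\le\det\Big(I-4\sum_jc_jc_j^\top\Big)^{-1}\le\tfrac73\le4 .\tag{6}$$

Define

$$\nu_a(E)=\mathbb E\Big[h(y+\mathrm ig)\,\mathbf 1\Big\{\sum_ja_j+A^{1/2}y\in E\Big\}\Big].$$

The symmetry $g\mapsto-g$ conjugates $h$. Hence $\nu_a$ is real and is unchanged if $h$ is replaced by $\operatorname{Re}h$. By (6), $\|\nu_a\|_1\le2$.

*Step 2: its Fourier transform.* For $t\in\mathbb R^d$,

$$\mathbb E\big[\exp(t^\top y)\,h(y+\mathrm ig)\big]=\exp(t^\top t/2)\,\mathbb E\,h(t+y+\mathrm ig)=\exp(t^\top t/2)\,h(t).$$

The first equality is a Gaussian shift. The second is the mean value property of the entire function $h$, since the law of $y+\mathrm ig$ is invariant under multiplication by unit complex numbers. By (5) both ends are entire in $t$, so they agree on $\mathbb C^d$.

Take $t=\mathrm iA^{1/2}\omega$ with $\omega\in\mathbb R^d$. At this point $w_j=\mathrm i\,\omega^\top a_j$, and $\omega^\top A\omega+\sum_j(\omega^\top a_j)^2=\|\omega\|^2$. We obtain

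$$\int\exp(\mathrm i\,\omega^\top x)\,\nu_a(dx)=\exp(-\|\omega\|^2/2)\prod_j(1+\mathrm i\,\omega^\top a_j).\tag{7}$$

*Step 3: clipping has little effect.* Suppose that the algorithm does not abort, so that also $\|a_j\|\le\alpha$ for all $j$. Let $\gamma^3=\sum_j\|c_j\|^3$, which is at most $\alpha$. The function $\Gamma(y,g)=(\sum_j|w_j|^3)^{1/3}$ is $\gamma$-Lipschitz. Since $\mathbb E|w_j|^3\le8\|c_j\|^3$, its mean is at most $2\gamma\le1/4$. Gaussian concentration gives

$$\mathbb P[\Gamma>1/2]\le\exp\big(-1/(32\gamma^2)\big)\le\exp(-8\lambda).$$

For $|w|\le1/2$ we have $|\log(1+w)-w+w^2/2|\le|w|^3$. So $\Gamma\le1/2$ implies $|h-1|\le\exp(1/8)-1<1$.

Let $\bar h$ be $\operatorname{Re}h$ clipped to $[0,2]$. By Cauchy–Schwarz and (6),

$$\mathbb E|\bar h-\operatorname{Re}h|\le\mathbb E\big[|h|\,\mathbf 1\{\Gamma>1/2\}\big]\le\eta:=2\exp(-4\lambda).$$

By (7), $\nu_a$ has mass $1$, so $|\mathbb E\bar h-1|\le\eta$. Each round therefore accepts with probability at least $1/4$. The accepted pair has density $\bar h/\mathbb E\bar h$ with respect to the Gaussian law. Given $a$, the law of $Y/s$ is thus within $2\eta$ of $\nu_a$ in $\|\cdot\|_1$.

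*Step 4: the second moment.* By Step 3, the accepted $y$ has $\mathbb E\|y\|^2\le4d$. The compound Poisson average $\frac1n\sum_{j\le K}X_j$ estimates $\mathbb EX$ with mean squared error $\mathbb E\|X\|^2/n$. Runs that do not abort therefore contribute at most $2\mathbb E\|X\|^2/n+8ds^2$. Runs that abort contribute at most $\mathbb E\|X\|^2/n$. This proves the first bound.

*Step 5: aborting is rare.* From now on assume $\|X\|\le M$ and $\mathbb E\|X\|^2\le\sigma^2$. The Poisson tail bound gives $\mathbb P[K>2n]\le\exp(-n/3)$. Let $V=\sum_{j\le K}\|a_j\|^2$. Since $\exp(x)-1\le2x$ on $[0,1]$,

$$\mathbb E\exp(V/\alpha^2)\le\exp\big(2n\,\mathbb E\|a_1\|^2/\alpha^2\big)\le\exp\big(1/(32\alpha^2)\big).$$

So $\mathbb P[V>1/16]\le\exp(-1/(32\alpha^2))$. In total, the algorithm aborts with probability at most $\eta$.

*Step 6: averaging over the samples.* Realize $K$ as $\Pi_1$, where $(\Pi_t)$ is a Poisson process of rate $n$ with independent marks $a_j$. Put $\bar x=\mathbb EX/s=n\,\mathbb Ea_1$. For fixed $\omega$, the process

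$$H_t=\exp(-\mathrm it\,\omega^\top\bar x)\prod_{j\le\Pi_t}(1+\mathrm i\,\omega^\top a_j)$$

has independent multiplicative increments of mean one, so it is a martingale.

Let $t^*$ be the first $t\le1$ at which $\Pi_t>2n$ or $\sum_{j\le\Pi_t}\|a_j\|^2>1/16$, and let $t^*=1$ if there is none. The stopped martingale is bounded, so $\mathbb EH_{t^*}=1$.

The stopped list $(a_j)_{j\le\Pi_{t^*}}$ has squared norms summing to at most $1/16+\alpha^2\le1/8$, so Step 1 applies to it. Let $\nu^*$ be its signed measure, translated by $(1-t^*)\bar x$. Then $\|\nu^*\|_1\le2$. By (7), the Fourier transform of $\nu^*$ is $\exp(\mathrm i\,\omega^\top\bar x-\|\omega\|^2/2)\,H_{t^*}$. Hence

$$\mathbb E\,\nu^*=\mathcal N(\bar x,I).$$

If the algorithm does not abort, then $\nu^*=\nu_a$, which is within $2\eta$ of the conditional law of $Y/s$. If it aborts, the two measures are within $3$ of each other. So the law of $Y/s$ is within $5\eta=10\,\delta'^4\le\delta'$ of $\mathcal N(\bar x,I)$ in $\|\cdot\|_1$. ∎

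### A.3 Risk of the tilted minimizer

The next proof is a replace-one stability argument in the manner of Bousquet and Elisseeff (2002). Given $\hat\theta$, put

$$\zeta_\xi=u_\xi(\hat\theta)-\nabla\mathcal L_r(\hat\theta),\qquad\bar\zeta=\frac1m\sum_{i=1}^m\zeta_{\xi_i}\quad\text{for }S=(\xi_1,\dots,\xi_m).$$

**Lemma A.4.** *Fix $\hat\theta,b\in\mathbb R^d$ and $m\ge2\kappa$. Let $S\sim\mathcal D_r^m$ and $v=\nabla\mathcal L_S(\hat\theta)-\nabla\mathcal L_r(\hat\theta)-b$. The minimizer $\theta_S$ of $\mathcal L_S-\langle v,\cdot\rangle$ satisfies*

$$\mathbb E\,\mathcal E(\theta_S)\le\frac{25\|b\|^2}{2\mu}+\frac{25\,\kappa\,\mathcal E(\hat\theta)}m .$$

*Proof.* The vector $\zeta_\xi$ is centered, with second moment $\varsigma^2\le2\beta\mathcal E(\hat\theta)$. The gradient of the objective at $\theta$ is $\frac1m\sum_i(u_{\xi_i}(\theta)-\zeta_{\xi_i})+b$.

The function $\frac1m\sum_iD_{\xi_i}$ is $\mu$-strongly convex with minimum $0$, and its gradient at $\theta_S$ is $\bar\zeta-b$. By symmetry of the sample,

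$$U^2:=\mathbb E\,D_{\xi_1}(\theta_S)\le\frac{\mathbb E\|\bar\zeta-b\|^2}{2\mu}=\frac{\|b\|^2+\varsigma^2/m}{2\mu}=:U_0^2 .$$

Let $S'$ be $S$ with $\xi_1$ replaced by an independent copy $\xi'$. Put $V^2=\mathbb E\,D_{\xi'}(\theta_S)=\mathbb E\,\mathcal E(\theta_S)$, which is finite because it is at most $\kappa U^2$. Strong convexity of the objective for $S'$ gives

$$\|\theta_S-\theta_{S'}\|\le\frac1{\mu m}\big\|u_{\xi'}(\theta_S)-u_{\xi_1}(\theta_S)-\zeta_{\xi'}+\zeta_{\xi_1}\big\| .$$

We also have $\mathbb E\,D_{\xi'}(\theta_{S'})=U^2$. Part 2 of Lemma A.1 and Minkowski's inequality now yield

$$V\le U+\sqrt{\frac\beta2}\cdot\frac{\sqrt{2\beta}\,(U+V)+\sqrt2\,\varsigma}{\mu m}\le U+\frac{U+V}2+\frac{\varsigma}{\sqrt{2\mu m}} .$$

Hence $V\le5U_0$, which gives the claim. ∎

### A.4 Proof of Theorem 4.1

We first treat the case $N\kappa_{\varepsilon,\delta}^2>1/4$. Let $b=Y-\nabla\mathcal L_r(\hat\theta)$. The sample $S$ is independent of $(\hat\theta,b)$, and

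$$v=\nabla\mathcal L_S(\theta_r^*)+\bar\zeta-b .\tag{8}$$

**Certification.** We identify three failure events, each of probability at most $\delta'$.

First, by Lemma A.2, with probability at least $1-\delta'$,

$$\mathcal E(\hat\theta)\le4000\lambda\kappa\Delta/m\le\Delta .$$

Condition on such a pilot.

Second, by (4), $X=G(\hat\theta)$ then satisfies both hypotheses of Lemma A.3. So we can construct a standard Gaussian $Z$, independent of $(\hat\theta,S,\theta_0)$, such that $-b=sZ$ except with conditional probability $\delta'$.

Third, Lemma A.1 gives $\mathbb E\|\zeta_\xi\|^2\le2\beta\mathcal E(\hat\theta)$ and $\|\zeta_\xi\|^2\le8\kappa\beta\mathcal E(\hat\theta)$. Since $m\ge\kappa\lambda$, Bernstein's inequality shows that, except with probability $\delta'$,

$$\|\bar\zeta\|^2\lesssim\frac{\lambda\beta\,\mathcal E(\hat\theta)}m\lesssim\frac{\lambda^2\beta\kappa\Delta}{m^2}\le\frac{\beta\Delta}{C^2\kappa_{\varepsilon,\delta}^2N}=\frac{900\,s^2}{C^2\kappa_{\varepsilon,\delta}^2}.$$

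For $C$ large enough, this implies $\|\bar\zeta\|\le s/(2\kappa_{\varepsilon,\delta})$.

Let $\tilde\zeta$ equal $\bar\zeta$ when this last bound holds, and $0$ otherwise. By (8), the triple $\mathsf W=(S,v,\theta_0)$ is within total variation distance $3\delta'$ of

$$\mathsf W'=\big(S,\ \nabla\mathcal L_S(\theta_r^*)+\tilde\zeta+sZ,\ \theta^*+\tau Z'\big),$$

where $Z'$ is another independent standard Gaussian. For $\theta\in\mathbb R^d$, define

$$\mathsf W(\theta)=\big(S,\ \nabla\mathcal L_S(\theta)+sZ,\ \theta+\tau Z'\big).$$

Condition on $(\hat\theta,S)$, and divide the last two components by $s$ and $\tau$. In both $\mathsf W'$ and $\mathsf W(\theta_r^*)$ they form a Gaussian vector with identity covariance. The two means are at distance at most

$$\sqrt{\|\tilde\zeta\|^2/s^2+R^2/\tau^2}\le\frac1{\sqrt2\,\kappa_{\varepsilon,\delta}} .$$

By the Gaussian mechanism and averaging over $(\hat\theta,S)$, the triples $\mathsf W'$ and $\mathsf W(\theta_r^*)$ are $(\varepsilon,\delta/2)$-close.

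We now define the retraining algorithm $\mathcal A$. It runs projected SGD on $\mathcal D_r$ to obtain $\theta'$ with $(\beta/s+1/\tau)\,\mathbb E\|\theta'-\theta_r^*\|\le\delta'$. By the SGD bound of Section 3, a finite number of steps depending only on the known parameters suffices. It then draws $\mathsf W(\theta')$ with a fresh sample $S$, and applies step 5 of GTU to this triple.

The total variation distance between $\mathcal N(x,I)$ and $\mathcal N(x',I)$ is at most $\|x-x'\|$. So $\mathsf W(\theta')$ is within $\delta'$ of $\mathsf W(\theta_r^*)$. Altogether, $\mathsf W$ and $\mathsf W(\theta')$ are close with parameters $\varepsilon$ and $\delta/2+4\exp(\varepsilon)\delta'\le\delta$. Both algorithms apply the same randomized map to their triple, so their outputs are $(\varepsilon,\delta)$-close.

**Excess risk.** Here we do not condition on any event. Lemma A.2 gives $\mathbb E\,\mathcal E(\hat\theta)\le\Delta$, so $\mathbb E\|G(\hat\theta)\|^2\le\sigma^2$ by (4). The first bound of Lemma A.3 then gives $\mathbb E\|b\|^2\le9ds^2$. By Lemmas A.4 and A.2, for $C$ large enough,

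$$\mathbb E\,\mathcal E(\theta_S)\le\frac{225\,ds^2}{2\mu}+\frac{10^5\kappa^2\Delta}{m^2}\le\frac e8+\frac{10^5e}{C^2d}\le\frac e4 .$$

The noise in $\theta_0$ is independent of $\theta_S$, and $\beta dR^2=Ne$. Hence

$$\beta\,\mathbb E\|\theta_0-\theta_S\|^2\le\beta\big(d\tau^2+2R^2+e/\mu\big)\le(6N\kappa_{\varepsilon,\delta}^2+\kappa)\,e .$$

By the SVRG guarantee, the output $\tilde\theta$ satisfies

$$\beta\,\mathbb E\|\tilde\theta-\theta_S\|^2\le2^{-J}\kappa\beta\,\mathbb E\|\theta_0-\theta_S\|^2\le e/2 .$$

Since $\sqrt{\mathcal E}$ is $\sqrt{\beta/2}$-Lipschitz, $\mathcal E(\tilde\theta)\le2\mathcal E(\theta_S)+\beta\|\tilde\theta-\theta_S\|^2$. The right side has mean at most $e$.

**Budget.** We have $\sigma^2/s^2=10800N$ and $\sqrt\lambda\lesssim\kappa_{\varepsilon,\delta}$. So $n\lesssim N+\lambda^{3/2}\sqrt{\kappa N}+\lambda\lesssim N+m$. Steps 2 and 4 cost $O(m)$, step 3 costs $O(n)$, and step 5 costs $O(mJ)$. The total is $O(N+mJ)$.

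To deduce (3), put $t=N/Q$. Then $m\lesssim Q(1+\sqrt t)$ and $J\lesssim\log Q+\log(1+t)\lesssim\log Q+\sqrt t$. Therefore $mJ\lesssim Q(\log Q+\sqrt t)^2\lesssim Q\log^2Q+N$.

**The case $N\kappa_{\varepsilon,\delta}^2\le1/4$.** The output is $\theta_0$. Certification follows as above, using only the last component of each triple. Smoothness gives

$$\mathbb E\,\mathcal E(\theta_0)\le\frac\Delta2+\frac{\beta d\tau^2}2\le\frac{Ne}2+2N\kappa_{\varepsilon,\delta}^2e\le e .\qquad∎$$

**Proof of Corollary 4.2.** Let $x=N\kappa_{\varepsilon,\delta}^2$. By (1), $\kappa^2x\lambda\lesssim B_{\rm VRU}$. If $x\le1/4$, the budget is zero. Otherwise $N\le x$, $m\lesssim\lambda\kappa\sqrt x$ and $J\lesssim\kappa\sqrt x$, so $N+mJ\lesssim B_{\rm VRU}$. The condition on $e$ in the second claim is equivalent to $N\ge Q\log^2Q$. Under it, (3) is $O(N)$, and the ratio is $O(1/(\kappa^2\kappa_{\varepsilon,\delta}^2\lambda))$. ∎

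### A.5 Proof of Theorem 4.3

We prove the theorem with $c=10^{-7}$. The symbols introduced below are local to this proof.

**Parameters.** Let $k=\lfloor d/2\rfloor\ge d/3$ and $C_*=2\cdot10^5$. Set

$$\chi=\min\{1,\kappa dr_f^2\},\qquad p=\max\{\chi,1/\kappa\},\qquad\alpha=\frac1{\sqrt{p\kappa}}\le1,$$

$$a=\frac L{20}\sqrt{\frac\chi{pd}},\qquad w=\frac{4a}\beta,\qquad\gamma^2=\frac{C_*e}{p\chi e_0},\qquad\eta=\frac{pa\gamma}\mu .$$

We have $\chi/(p\kappa^2)=\min\{dr_f^2,\kappa^{-2}\}$. The hypothesis on $e$ therefore gives $\gamma\le1/(2p\kappa)$. In particular $\gamma\le1/2$ and $\eta\le w$.

**The loss.** Group the coordinates of $\theta$ into blocks $(x_j,y_j)$ for $j\le k$. If $d$ is odd, the remaining coordinate appears only in the quadratic term and vanishes at every minimizer.

Let $\phi$ be a convex function whose derivative is $0$ on $(-\infty,-2w]$, is $a$ on $[-w,\infty)$, and is affine in between. Then $\phi'$ is $(\beta/4)$-Lipschitz. The data points are a null point $\circ$, the sign vectors $z\in\{\pm1\}^k$, and forget points $f_1,\dots,f_k$. Their losses are

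$$\ell(\theta,\circ)=\tfrac\mu2\|\theta\|^2,\qquad\ell(\theta,f_j)=\tfrac\mu2\|\theta\|^2+\tfrac L2x_j,$$

$$\ell(\theta,z)=\tfrac\mu2\|\theta\|^2+\sum_{j=1}^k\big[\phi(\alpha x_j+z_jy_j)-a\alpha x_j\big].$$

Each loss is $\mu$-strongly convex, with smoothness at most $\mu+(1+\alpha^2)\beta/4\le\beta$. The gradient of each bracket is $(\alpha(\phi'-a),\,z_j\phi')$, which has norm at most $a$. Since $a\sqrt k\le L/20$ and $\mu\|\theta\|\le L/2$ on $\mathcal K$, all gradients have norm at most $L$ on $\mathcal K$.

**The instances.** For $v\in\{\pm1\}^k$, let $\mathcal D_v$ output $\circ$ with probability $1-p$. Otherwise it outputs a vector $z$ with independent coordinates and $\mathbb Ez_j=\gamma v_j$. Instance $(v,j)$ has retain distribution $\mathcal D_v$, and its forget distribution is the point mass at $f_j$.

The retain minimizer has blocks $(0,-\eta v_l)$. Indeed, $\eta\le w$ implies $\phi'=a$ at this point for every $z$, so the gradient in block $l$ is $(0,\,-\mu\eta v_l+pa\gamma v_l)=0$.

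The training risk of instance $(v,j)$ is a sum over blocks. The same computation shows that block $l\ne j$ of $\theta^*$ is $(0,-(1-r_f)\eta v_l)$. We claim that block $j$ is $(x^\circ,0)$, where

$$x^\circ=-\frac{r_fL/2-(1-r_f)\,pa\alpha}{\mu}.$$

To check this, note that

$$pa\alpha+\frac{2w\mu}\alpha=9a\sqrt{\frac p\kappa}=\frac{9L}{20}\sqrt{\frac\chi{\kappa d}}\le\frac{r_fL}2 .$$

So $\alpha x^\circ\le-2w$, and $\phi'=0$ in block $j$ for every $z$. The gradient in that block is then $(\mu x^\circ-(1-r_f)pa\alpha+r_fL/2,\ 0)=0$, as claimed. In particular, **in instance $(v,j)$ the point $\theta^*$ does not depend on $v_j$.**

Finally, $\|\theta_r^*\|=\eta\sqrt k\le L/(20\mu)$ and $\|\theta^*\|\le r_fL/(2\mu)+(1-r_f)\|\theta_r^*\|$. Both points lie in $\mathcal K$, so Assumption 3.1 holds.

**Each request hides one sign.** Let $\mathcal U$ be an $(\varepsilon,\delta)$-unlearning algorithm that draws at most $T\le1/(8p\gamma^2)$ retain samples. Let $P_{v,j}$ be the law of its output on instance $(v,j)$, and let $v'$ be $v$ with its $j$-th sign flipped.

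Instances $(v,j)$ and $(v',j)$ have the same loss, the same $\theta^*$ and the same forget distribution. Their retain distributions satisfy

$$\mathrm{KL}(\mathcal D_v\,\|\,\mathcal D_{v'})=p\gamma\log\frac{1+\gamma}{1-\gamma}\le4p\gamma^2 .$$

By Pinsker's inequality, $\mathrm{TV}(P_{v,j},P_{v',j})\le\sqrt{2Tp\gamma^2}\le1/2$.

Let $E_{v,j}=\{\theta:v_jy_j\ge0\}$. The sets $E_{v,j}$ and $E_{v',j}$ cover $\mathbb R^d$, so $P_{v,j}(E_{v,j})+P_{v',j}(E_{v',j})\ge1/2$. For uniformly random $v$, this gives

$$\mathbb E_v\,P_{v,j}(E_{v,j})\ge\tfrac14\qquad\text{for every }j.\tag{9}$$

**Certification transfers every error to one request.** Both $P_{v,j}$ and $P_{v,1}$ are $(\varepsilon,\delta)$-close to the output of $\mathcal A$ on $\mathcal D_v$. For every event $E$,

$$P_{v,j}(E)\le\exp(2\varepsilon)P_{v,1}(E)+(1+\exp(\varepsilon))\delta\le8P_{v,1}(E)+\tfrac18 .$$

With (9), we get $\mathbb E_vP_{v,1}(E_{v,j})\ge1/64$ for every $j$. On $E_{v,j}$, the coordinate $y_j$ is at distance at least $\eta$ from its optimal value. By strong convexity,

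$$\mathbb E_v\,\mathbb E_{\theta\sim P_{v,1}}\mathcal E(\theta)\ge\frac{\mu k\eta^2}{128}\ge\frac{p\gamma^2\chi e_0}{153600}=\frac{C_*\,e}{153600}>e .$$

So $\mathcal U$ misses the target risk on some instance. It follows that

$$T_e^\star\ge\frac1{8p\gamma^2}=\frac{\chi\,e_0}{8C_*\,e}.$$

It remains to note that $\chi\ge\frac14\min\{1,\kappa d\rho^2\}$. If $r_f\le1/2$, this follows from $\rho\le2r_f$. Otherwise $\chi=1$, because $\kappa d\ge4$. Since $32C_*\le10^7$, the theorem follows. ∎

**Proof of Corollary 4.4.** The condition on $e$ implies the conditions of both Theorem 4.3 and Corollary 4.2. The former gives the lower bound. The latter gives $T_e^\star=O(\kappa d\rho^2e_0/e)$, and retraining gives $T_e^\star\le2e_0/e$. ∎
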